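# CoBS: Worst-Case Optimal Composition of Black-Box Online Controllers for Large-Capacity Multi-Domain Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract**—An end-to-end network slice must be admitted by several domains, each running its own online controller on a private infrastructure. We determine how the competitive ratios of such controllers compose. Consider $k$ domains with arbitrary downward-closed constraints. Each site of a domain consists of $B$ identical units, and domain $i$ has a deterministic $\alpha_i$-competitive controller for one unit. We design a decentralized algorithm, CoBS, that uses the controllers as black boxes. As $B$ grows, its guarantee tends to

$$R(\alpha_1,\dots,\alpha_k)=\min_{a\ge 1}\Big(a+\sum_{i=1}^k\frac{a}{e^{a/\alpha_i}-1}\Big).$$

This formula is exact in the worst case. For all $k$, all $\alpha_i\ge1$ and all $\varepsilon>0$, there are such domains on which, given enough sites, no centralized randomized algorithm has ratio below $R-\varepsilon$. We also prove a result for individual federations. Suppose that demands are divisible, templates are finitely many, and costs are convex and leave a positive margin. Then prices that each site updates from its own sales come arbitrarily close to the best ratio that a centralized algorithm can guarantee for all numbers of sites.

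## 1 Introduction

A 5G slice crosses a radio access network, a transport network and one or more clouds. These domains often belong to different infrastructure providers (InPs). Their constraints have little in common: interference in one, routing in another, server packing in a third. Each InP has an admission controller suited to its own constraints and is unwilling to expose its topology. A mobile virtual network operator (MVNO) must nevertheless give each arriving tenant one irrevocable answer.

Zhao et al. [1] asked for an online slicing algorithm that is decentralized, protects private information and has the optimal competitive ratio. Their algorithm, DPoS, adapts the optimal single-resource prices of Tan et al. [2] to each resource and adds them up. They also suggest applying it to markets with many InPs.

Good local rules do not compose so easily. Take $C\ge2$ identical resources with earning-density floor $\underline p$ and marginal cost below $\underline p/C$. A tenant that needs $d$ of every resource and has value $\underline p d$ is profitable, but DPoS quotes it $C\underline p d$. On a sequence of such tenants DPoS sells nothing, so the guarantee in [1, Theorem 2] fails for $C\ge2$.

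For explicit linear resources, exponential prices give a logarithmic ratio [3], [4]. That method needs the loads and dual variables of every domain, and a general controller offers neither. Two questions therefore remain. If we know only that each domain's controller is competitive, what can be guaranteed end to end? And does a central orchestrator that sees everything do better than independent sites?

Our contributions are the following.

- **A composition algorithm.** For arbitrary downward-closed domains with deterministic controllers, CoBS is $(1+\varepsilon)R$-competitive once each site has $B\ge R/(\varepsilon\min_i\alpha_i)$ units, where $0<\varepsilon\le1$ (Theorem 1). For equal ratios, $R=\alpha(\ln k+\ln\ln k+1+o(1))$ and $B=O(\varepsilon^{-1}\log 2k)$ suffices. On finite domains, randomized controllers give the same limit as $B\to\infty$. If the controllers post prices and each tenant has a single value, CoBS can post prices too.
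- **A matching lower bound.** For every $k$ and every $(\alpha_1,\dots,\alpha_k)$, the value $R$ is optimal in the worst case over domains and numbers of sites (Theorem 2). This holds for every $B$ and against centralized randomized algorithms.
- **Optimality of local prices.** Consider any federation with divisible demands, finitely many templates and convex costs that leave a positive margin. If the number of sites is unrestricted, local prices match the optimal centralized ratio up to a factor $1+\varepsilon$ (Theorem 3). A site's cost need not be separable. This result is existential and makes no claim about running time.

Sec. 2 gives the models, Sec. 3 describes CoBS and Sec. 4 contains the proofs. Sec. 5 evaluates the formula, Sec. 6 discusses earlier work and Sec. 7 concludes.

## 2 Problem Formulation

There are $k$ *domains*, such as radio, transport and cloud. Each domain has finitely many *sites* of the same kind, which may belong to different InPs. Tenants arrive one at a time in adversarial order. We write OPT for the optimal offline welfare and ALG for the online welfare.

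### 2.1 Black-Box Domains

A domain has a set of *requests*, each with a positive value and a set of possible embeddings. A *unit* of infrastructure, such as a carrier, a wavelength or a server, can hold certain finite multisets of embedded requests. We assume only that removing a request preserves feasibility. A site consists of $B$ identical units. A domain is *finite* if it has finitely many requests and embeddings, and a unit holds a bounded number of requests.

A *controller* is an online algorithm for one unit. It irrevocably embeds or rejects each request. It is *$\alpha$-competitive* if, on every finite sequence of requests, every subsequence that fits in one unit has value at most $\alpha$ times the admitted value. Controllers are deterministic unless stated otherwise. We use them in two ways: we *feed* a request to a controller, or we make a *dry run* on a copy of its state and discard the copy.

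Tenant $n$ has a finite set $\mathcal O_n$ of *options*. An option $o$ has a value $v_o$ and a nonempty set $\mathcal C_o$ of sites, at most one per domain. At each $c\in\mathcal C_o$ it specifies a request $r_{o,c}$ of value $v_o$. The algorithm selects at most one option and must embed each of its requests in a unit of the corresponding site. Welfare is the total value of the selected options.

### 2.2 Convex Domains

Theorem 3 uses a divisible model with costs. A site of domain $i$ has finitely many resources of capacity one. Its cost $f_i(y)$ is a continuous, convex, non-decreasing function of its load vector $y$, with $f_i(0)=0$.

The domain has a finite set $\mathcal T_i$ of *templates*. Each template has a finite nonempty set of nonzero, nonnegative demand vectors. Serving an amount $x$ of a template adds $x$ times a convex combination of these vectors to the load. Amounts are measured in value.

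Tenant $n$ has a value $v_n$ and finitely many options. An option names a nonempty set of sites, at most one per domain, and a template at each. The algorithm chooses amounts $x_{n,o}\ge0$ with $\sum_o x_{n,o}\le v_n$, and every site of $o$ serves $x_{n,o}$. Welfare is $\sum_{n,o}x_{n,o}$ minus the total cost.

We assume a *positive margin*. There are $y_0\in(0,1]$ and $\kappa_i\ge0$, with $\kappa=\sum_i\kappa_i<1$, such that a site of domain $i$ whose loads are at most $y_0$ costs at most $\kappa_i$ times the amount it serves. Scaling a feasible solution of total amount $V$ by $y_0$ then gives

$$\mathrm{OPT}\ge y_0(1-\kappa)V.\tag{1}$$

The model of [1], with many InPs, divisible demands and finitely many earning densities, is the case of one resource per site.

## 3 Algorithm Design

### 3.1 Measuring the Congestion of a Black Box

A black box has no load that could be priced. We therefore run a separate copy of the controller on each unit, order the units, and count how many leading units refuse a request. This number is the request's *level*. Since the controller is competitive, a unit that refuses a valuable feasible set must itself have admitted substantial value.

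### 3.2 The CoBS Algorithm

CoBS (**Co**mposition of **B**lack-box **S**licers) has one agent per site and one for the MVNO.

> **Algorithm 1: CoBS-SITE$_c$, on the arrival of a tenant**
> 1. Give level $\ell_{o,c}=0$ to each request $r_{o,c}$ of the tenant. Requests of different options count as different copies.
> 2. For $j=1,\dots,B$: while a dry run shows that unit $j$ would reject one of these requests of level $j-1$, feed that request to unit $j$ and raise its level to $j$.
> 3. Send the levels to the MVNO.
> 4. If an option $o$ with $c\in\mathcal C_o$ is selected, feed $r_{o,c}$ to unit $\ell_{o,c}+1$.

> **Algorithm 2: CoBS-MVNO, on the arrival of tenant $n$**
> 1. For each $o\in\mathcal O_n$, compute $P_o=\sum_{c\in\mathcal C_o}\phi_c(\ell_{o,c})$.
> 2. Select an option maximizing $v_o(1-P_o)$ if this maximum is positive. Otherwise reject the tenant.

A site discloses one integer in $\{0,\dots,B\}$ per option. A tenant with one option causes $O(kB)$ controller calls.

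### 3.3 The Pricing Functions

Fix a parameter $a\ge1$. A site $c$ of domain $i$ uses $\phi_c=\phi_i$, where

$$\xi_i=1+\frac{a}{\alpha_iB},\qquad \phi_i(j)=\frac{\xi_i^{\,j}-1}{\xi_i^B-1},\qquad b_i=\frac{a}{\xi_i^B-1}.$$

Then $\phi_i(0)=0$, $\phi_i(B)=1$, and

$$\alpha_iB\,\big(\phi_i(j)-\phi_i(j-1)\big)=a\,\phi_i(j-1)+b_i.\tag{2}$$

A selected option has $P_o<1$, so all its levels are below $B$. Unit $\ell_{o,c}+1$ would have admitted $r_{o,c}$ when its loop ended, and it has been fed nothing since. Step 4 therefore succeeds at every site.

## 4 Theoretical Analysis

**Definition 1.** An online algorithm is *$\rho$-competitive* if $\mathrm{OPT}\le\rho\,\mathbb E[\mathrm{ALG}]$ for every finite arrival sequence fixed in advance. Given the domains, and $B$ in the black-box model, $\rho^\star$ is the infimum of all $\rho\ge1$ for which every finite set of sites admits a $\rho$-competitive algorithm. That algorithm may be centralized and randomized, and may know the domains completely.

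We first analyze CoBS. We then show how to assemble single-site adversaries into an end-to-end adversary, which yields both Theorem 2 and Theorem 3.

### 4.1 The Guarantee of CoBS

**Theorem 1.** *Let domain $i$ have a deterministic $\alpha_i$-competitive controller. For every $B$ and every $a\ge1$, CoBS is $(a+\sum_ib_i)$-competitive. If $0<\varepsilon\le1$ and $B\ge R/(\varepsilon\min_i\alpha_i)$, a suitable $a$ makes this at most $(1+\varepsilon)R$.*

*Proof.* A set that fits in a site splits into $B$ sets that each fit in a unit. Hence the controller of domain $i$ has the following property, which is all that we use.

> **(P)** On every input, any set of rejected requests that fits in a site has value at most $\alpha_iB$ times the admitted value.

Let $A_{c,j}$ be the total value admitted by unit $j$ of site $c$. Let $u_n=\max\{0,\max_o v_o(1-P_o)\}$. If the optimum selects option $o$ of tenant $n$, then

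$$v_o\le u_n+v_oP_o=u_n+\sum_{c\in\mathcal C_o}\sum_{j=1}^{\ell_{o,c}}\big(\phi_c(j)-\phi_c(j-1)\big)v_o .$$

Sum this over the optimal solution. The requests that contribute to a pair $(c,j)$ were fed to unit $j$ and rejected, and together they fit in site $c$. Write $b_c$ for the constant of the domain of $c$. By (P) and (2),

$$\mathrm{OPT}\le\sum_nu_n+\sum_{c,j}\big(a\,\phi_c(j-1)+b_c\big)A_{c,j}.$$

Rejected tenants have $u_n=0$, and a request admitted by unit $j$ has level $j-1$. So the right side equals

$$\sum_{o\text{ selected}}v_o\Big(1-P_o+aP_o+\sum_{c\in\mathcal C_o}b_c\Big)\le\Big(a+\sum_ib_i\Big)\mathrm{ALG},$$

where we used $P_o<1$ and $a\ge1$.

Now let $a^\star\le R$ attain the minimum defining $R$, and take $a=(1+\varepsilon)a^\star$. For $x=a^\star/(\alpha_iB)\le\varepsilon$ we have $e^x\le1+x+x^2\le\xi_i$. Thus $\xi_i^B\ge e^{a^\star/\alpha_i}$, and $a+\sum_ib_i\le(1+\varepsilon)R$. ∎

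The units may be virtual. If a site with linear capacities is cut into $B$ equal parts, then (P) holds for the undivided site whenever the controller is $\alpha_i$-competitive against the fractional optimum of one part.

The input of a unit depends on its own earlier answers. A guarantee against oblivious adversaries therefore needs an extra argument.

**Proposition 1.** *Suppose that the domains are finite and have randomized controllers that are $\alpha_i$-competitive in expectation on fixed sequences. Then there are deterministic end-to-end algorithms whose ratios are at most $R+o(1)$ as $B\to\infty$.*

*Proof.* Consider a domain with $D$ requests whose unit holds at most $L$ requests. On sequences with at most $L$ copies of each request, its controller is a mixture of finitely many deterministic controllers. Approximate the probabilities by rationals. This gives $M$ deterministic controllers whose average is $(1+\varepsilon)\alpha_i$-competitive on those sequences. A *block* consists of $M$ units that run these controllers on a common input. Each admission by one of them creates a *reservation* for that request.

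A *pool* of $K>D$ blocks handles a request $r$ as follows. While there is no unused reservation for $r$ and some block has received fewer than $L$ copies of $r$, feed a copy to the first such block. Then use a reservation if there is one, and otherwise reject.

The unused reservations for any one request lie in a single block. So at least $K-D$ blocks have used all their reservations. Let $V$ be the largest value that one unit can hold using copies of rejected requests. Each rejected request has been fed $L$ times to every block, so every block has reserved value at least $MV/((1+\varepsilon)\alpha_i)$. The pool has therefore admitted at least $(K-D)MV/((1+\varepsilon)\alpha_i)$. Rejected requests that fit in a site are worth at most $BV$.

Choose the same $M$ and $K$ for all domains, and run CoBS with $\lfloor B/(KM)\rfloor$ pools in place of the units. Property (P) holds with a constant that tends to $(1+\varepsilon)\alpha_iK/(K-D)$ as $B\to\infty$. Take $K$ large and $\varepsilon$ small. ∎

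Next we recover the value privacy sought in [1]. Let requests be pairs $(d,v)$ of a demand and a value. For each $d$, let the permitted values form a known closed subset of $\mathbb R$. A controller *posts prices* if it admits exactly when $v$ is at least a threshold determined by $d$ and its state, ignores rejected requests, and makes no other use of $v$.

**Proposition 2.** *Suppose that the controllers post prices and that each tenant has one value for all its options. Given the tenant's demands, CoBS can be run by quoting one take-it-or-leave-it price, with the ratio of Theorem 1.*

*Proof.* Each level is a non-increasing, right-continuous step function of the tenant's value. So the permitted values at which CoBS admits tenant $n$, if there are any, have a least element $\pi_n$ and include all larger permitted values. Quote $\pi_n$, or $\infty$ if there are none. If the tenant accepts, run CoBS with value $\pi_n$. A refusal changes no state.

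This reproduces CoBS on the instance in which each admitted value $v_n$ is lowered to $\pi_n$. Restoring the values adds $\sum_{n\text{ admitted}}(v_n-\pi_n)$ to ALG and at most that much to OPT. ∎

### 4.2 Assembling Local Adversaries

Fix an integer $J$, and put $\delta=1/J$ and $S=\{\delta,2\delta,\dots,1\}$. We call the elements of $S$ *shares*.

A *trial* $\theta$ for a domain is a random finite sequence of rounds with finitely many outcomes. Each round is either empty or shows a share $s$ and a finite set of templates. In the black-box model, requests of value one take the place of templates, amounts are integers and costs are zero. A site facing the trial may serve any feasible amounts of what is shown, and earns $s$ per unit amount.

A trial also includes a *plan*, which is a feasible way of serving what is shown, chosen in hindsight. We use three quantities:

- $w_\theta\ge0$ is the largest expected profit (earnings minus cost) of an online policy.
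- $\nu_\theta(s)$ is the expected amount that the plan serves at share $s$.
- $\chi_\theta$ is the expected cost of the plan.

A *pattern* is a vector $\mathbf s\in(S\cup\{0\})^k$, and $|\mathbf s|=\sum_is_i$.

**Proposition 3.** *In either model, let $\rho>\rho^\star$. Take finitely many trials with weights $\lambda_\theta\ge0$, and pattern weights $\mu(\mathbf s)\ge0$ such that*

$$\sum_{\mathbf s:\,s_i=s}\mu(\mathbf s)\le\sum_{\theta\text{ of domain }i}\lambda_\theta\nu_\theta(s)\qquad\text{for all }i\text{ and }s\in S.\tag{3}$$

*Then*

$$\sum_{\mathbf s}\mu(\mathbf s)-\sum_\theta\lambda_\theta\chi_\theta\le\rho\Big(\sum_\theta\lambda_\theta w_\theta+\sum_{\mathbf s}\mu(\mathbf s)(1-|\mathbf s|)_+\Big).\tag{4}$$

*Proof.* Since $\rho\ge1$, we may assume $\mu(\mathbf 0)=0$. Pad the trials with empty rounds to a common length $T$, and take large integers $K$ and $N$.

At each step $1,\dots,N$, start $\lceil K\lambda_\theta\rceil$ independent copies of each trial $\theta$ on fresh sites. Every running trial plays one round per step. At each step from $T$ to $N$, release $\lfloor K\mu(\mathbf s)\rfloor$ tenants of value one for each pattern $\mathbf s$. The options of such a tenant are all ways of choosing, for each $i$ with $s_i>0$, a site of domain $i$ that now shows share $s_i$, together with a template shown there. Tenants without options are omitted. This random instance does not depend on the algorithm.

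*Online welfare.* Credit each site with its share of what it serves. An amount $x$ served through pattern $\mathbf s$ produces credit $x|\mathbf s|$, and $x\le x|\mathbf s|+x(1-|\mathbf s|)_+$. Fix a site, and condition on the algorithm's coins and the outcomes at all other sites. The algorithm's actions at this site then form an online policy for its trial. Therefore

$$\mathbb E[\mathrm{ALG}]\le N\sum_\theta\lceil K\lambda_\theta\rceil w_\theta+NK\sum_{\mathbf s}\mu(\mathbf s)(1-|\mathbf s|)_+ .$$

*Offline welfare.* At a step between $T$ and $N$, each round of $\theta$ is being played by $\lceil K\lambda_\theta\rceil$ sites. Consider the amount that the plans of domain $i$ serve at share $s$ in this step. It is a sum of $O(K)$ independent bounded variables, and its mean is at least $K$ times the right side of (3).

Fix $\zeta\in(0,1)$. By Chebyshev's inequality, with probability $1-O(1/K)$ every such amount is at least $(1-\zeta)K$ times the left side of (3). All combinations of sites are options. So in this event we can serve $\lfloor(1-\zeta)K\mu(\mathbf s)\rfloor$ tenants of every pattern within the plans. A part of a plan is feasible and costs no more than the whole. Hence

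$$\mathbb E[\mathrm{OPT}]\ge(N-T+1)\big(1-O(1/K)\big)\sum_{\mathbf s}\lfloor(1-\zeta)K\mu(\mathbf s)\rfloor-N\sum_\theta\lceil K\lambda_\theta\rceil\chi_\theta .$$

Apply both bounds to a $\rho$-competitive algorithm and divide by $NK$. Letting $K,N\to\infty$ and then $\zeta\to0$ gives (4). ∎

### 4.3 The Matching Lower Bound

We need domains that lose the factor $\alpha_i$ at all shares simultaneously, and a suitable distribution of patterns.

**Proposition 4.** *Let $\alpha\ge1$, let $M\ge2$ be an integer, and put $L=\lfloor\alpha(M-1)\rfloor$. There is a finite domain, depending only on $\alpha$, $M$ and $J$, with a deterministic $\alpha$-competitive controller and the following property. Let $\nu:S\to\mathbb R_+$ satisfy $\nu(1)>0$ and $\sum_{s'\ge s}\nu(s')\le\gamma/s$ for all $s\in S$. Then for every $B$ there are a trial $\theta$ and a weight $\lambda$ with*

$$\lambda\nu_\theta=\nu,\qquad \lambda w_\theta\le\frac{\gamma M^2}{(M-1)L}.$$

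*Proof.* Put $T=JL$. A unit has one resource of capacity one for each word in $\{1,\dots,M\}^T$. The requests are the nonempty words $z$ of length at most $T$, each of value one. Call $z$ *heavy* for a resource if the two words first differ at the last letter of $z$. The request needs $1/M$ of each resource for which it is heavy, and $1/(\alpha M)$ of every other resource.

Any $M$ requests fit in a unit, and no more than $\alpha M$ do. So admitting the first $M$ requests is $\alpha$-competitive.

Let $N_j=\sum_{s\ge j\delta}\nu(s)$. Draw a uniform word $\omega$ of length $T$ and an independent lifetime $\Lambda\in\{1,\dots,J\}$ with $\Pr[\Lambda\ge j]=N_j/N_1$. Round $t$ belongs to stage $j=\lceil t/L\rceil$. If $j\le\Lambda$, it shows share $j\delta$ and the $M$ one-letter extensions of $\omega_1\cdots\omega_{t-1}$. Otherwise it is empty.

In each round $t$ of stage $\Lambda$, the plan puts one copy of $\omega_1\cdots\omega_t$ in every unit. At most one prefix of $\omega$ is heavy for a given resource, so each load is at most $1/M+L/(\alpha M)\le1$. With $\lambda=N_1/(BL)$ we obtain $\lambda\nu_\theta=\nu$.

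Fix an online policy, and let $X_t$ be the number of requests it serves in round $t$ when $\Lambda=J$. It chooses them without knowing $\omega_t$, so each is heavy for resource $\omega$ with probability $1-1/M$. The site has capacity $B$ of that resource. Thus $\sum_t\mathbb E X_t\le BM^2/(M-1)$.

For any other lifetime, the policy acts in the same way until the first empty round. Its expected earnings are therefore

$$\sum_{j=1}^J\frac{N_j}{N_1}\,j\delta\sum_{t\text{ in stage }j}\mathbb E X_t\le\frac{\gamma}{N_1}\cdot\frac{BM^2}{M-1}.$$

Multiplying by $\lambda$ finishes the proof. ∎

We use one external result, a special case of the joint mixability theorem of Wang and Wang [5].

> *If $k\ge2$ probability distributions on $[0,1]$ have positive decreasing densities and their means sum to $1$, then they have a coupling whose coordinates sum to $1$ almost surely.*

**Proposition 5.** *Let $a$ attain the minimum defining $R$, and put $Z=R/a$. There are numbers $\gamma_i>0$ and a measure $\mu$ of total mass $Z$ on $\mathbb R_+^k$ such that $0<\mu(s_i\ge x)\le\gamma_i/x$ for all $i$ and $x>0$, and*

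$$\sum_i\frac{\gamma_i}{\alpha_i}+\int(1-|\mathbf s|)_+\,d\mu\le\frac1a.\tag{5}$$

*If $k\ge3$, then $|\mathbf s|\ge1$ almost everywhere.*

*Proof.* Put $\beta_i=1/(e^{a/\alpha_i}-1)$, so that $Z=1+\sum_i\beta_i$. Define

$$q_i(p)=\frac{\beta_i(1+\beta_i)}{(p+\beta_i)^2},\qquad p>-\beta_i .$$

This decreasing function has integral $1$ on $[0,1]$ and integral $\beta_i$ on $(1,\infty)$. Viewed as a density on $[0,1]$, it has tail and mean

$$\Pr[p_i>u]=\frac{\beta_i(1-u)}{u+\beta_i},\qquad m_i=\beta_i(1+\beta_i)\frac a{\alpha_i}-\beta_i.\tag{6}$$

The function minimized in the definition of $R$ has derivative $1-\sum_im_i$ at $a$. Hence

$$\sum_im_i\le1,\quad\text{with equality if }a>1.\tag{7}$$

By (6), the mean increases with $\beta_i$. If $a=1$, then $\beta_i\ge1/(e-1)$, and so $m_i\ge(e-1)^{-2}>1/3$. Thus $k\ge3$ forces $a>1$.

We build a measure on vectors $\mathbf p\in\mathbb R^k$ from a core and $k$ tails.

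*The core* has mass one and marginals $q_i$ on $[0,1]$. For $k\ge3$, (7) and [5] give a coupling with $\sum_ip_i=1$. For $k\le2$, each marginal is stochastically dominated by the uniform distribution, by (6). We can then couple them with $p_1\le U$ and $p_2\le1-U$ for a uniform $U$. In all cases $\sum_ip_i\le1$.

*The tails.* Put $\eta_i=\beta_i/(1+2\beta_i)$. Since $a/\alpha_i=\ln(1+1/\beta_i)\ge2/(1+2\beta_i)$, (6) gives $\eta_i\le m_i$. Hence $\sum_i\eta_i\le1$.

Tail $i$ has mass $\beta_i$. It draws $u>0$ with density $q_i(1+u)$ and sets

$$p_i=1+u,\qquad p_j=-\frac{\eta_j}{1-\eta_i}\,u\quad(j\ne i).$$

These coordinates sum to at least $1$.

We have $q_i(1+u)\le q_i(1)=\eta_i/(1-\eta_i)$. So the total density of coordinate $j$ at a point $p\in(-\beta_j,0)$ is at most

$$\sum_{i\ne j}\frac{\eta_i}{\eta_j}\le\frac{1-\eta_j}{\eta_j}=q_j(0)\le q_j(p).$$

On $[0,\infty)$ its density equals $q_j$. The total mass of the core and the tails is $Z$.

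Let $\mu$ be the image of this measure under $s_i=(p_i+\beta_i)_+/Z$, and put $\gamma_i=\beta_i(1+\beta_i)/Z$. Integrating $q_i$ gives $0<\mu(s_i\ge x)\le\gamma_i/x$. Also $1-|\mathbf s|\le(1-\sum_ip_i)/Z$. This proves the claim for $k\ge3$, and with (7) it gives

$$\int(1-|\mathbf s|)_+\,d\mu\le\frac{1-\sum_im_i}{Z}=\frac{1-\sum_im_i}{aZ}.$$

Finally, (6) gives $\sum_i\gamma_i/\alpha_i=\sum_i(m_i+\beta_i)/(aZ)$. The two quantities add up to $1/a$. ∎

**Theorem 2.** *For all $k\ge1$, all $\alpha_1,\dots,\alpha_k\ge1$ and all $\varepsilon>0$, there are finite domains with deterministic $\alpha_i$-competitive controllers such that $\rho^\star\ge R-\varepsilon$ for every $B$. For $k\ge3$ this holds even if every tenant has a single option.*

*Proof.* Take the measure of Proposition 5. Cap each coordinate at $1$ and round it down to a multiple of $\delta$. The tail bounds remain valid at the points of $S$, and $(1-|\mathbf s|)_+$ increases by at most $k\delta$.

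Apply Proposition 4 to the $i$-th marginal restricted to $S$. This gives a trial with $\lambda_iw_i\le\gamma_i/\alpha_i+o(1)$ as $M\to\infty$, uniformly in $B$. Condition (3) holds with equality. By (4) and (5), every $\rho>\rho^\star$ satisfies

$$Z\le\rho\,\big(1/a+k\delta Z+o(1)\big).$$

Since $aZ=R$, the first claim follows by choosing $J$ and then $M$ large.

For $k\ge3$, every rounded pattern of positive weight has $|\mathbf s|\ge1-k\delta$. In the proof of Proposition 3, replace each tenant by one tenant for each of its options. This does not decrease OPT, and ALG is at most the sites' total credit divided by $1-k\delta$. We obtain $Z\le\rho\,(1/a+o(1))/(1-k\delta)$ and conclude as before. ∎

Proposition 1 and Theorem 2 together give the composition law

$$\sup\ \limsup_{B\to\infty}\ \rho^\star=R(\alpha_1,\dots,\alpha_k),$$

where the supremum is over all finite domains whose units admit randomized $\alpha_i$-competitive controllers.

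### 4.4 Local Prices Are Optimal for Every Convex Federation

A particular federation may allow a ratio far below $R$. We now show that in the convex model its optimal ratio can still be approached without an orchestrator.

In a *local price protocol*, each site posts a price and a quantity for each template, as a deterministic function of its own past sales. A tenant repeatedly takes an option of least total price, provided that this price is at most $1$. It buys the largest amount allowed by the posted quantities and its remaining value. Sites never communicate. Their rules are fixed in advance from the descriptions of the domains, and do not depend on the number of sites.

**Proposition 6.** *For convex domains and $\rho>\rho^\star$, there are functions $g_i:S\cup\{0\}\to[0,1]$ with $g_i(0)=0$ such that*

$$\sum_ig_i(s_i)\ge1-\rho(1-|\mathbf s|)_+\quad\text{for every pattern }\mathbf s,\tag{8}$$

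$$\sum_{s\in S}g_i(s)\nu_\theta(s)-\chi_\theta\le\rho w_\theta\quad\text{for every trial }\theta\text{ of domain }i.\tag{9}$$

*Proof.* The set $\mathcal G$ of tuples satisfying (8) is compact and convex. It contains the tuple equal to $1$ on $S$. By compactness, it suffices to satisfy (9) for any finite family of trials. By the minimax theorem, it then suffices to show for all weights $\lambda_\theta\ge0$ that

$$\min_{g\in\mathcal G}\sum_i\sum_{\theta\text{ of domain }i}\lambda_\theta\sum_sg_i(s)\nu_\theta(s)\le\sum_\theta\lambda_\theta(\chi_\theta+\rho w_\theta).$$

Truncation at $1$ preserves (8), so the constraints $g_i\le1$ do not affect this minimum. By linear programming duality, it equals the maximum of $\sum_{\mathbf s}\mu(\mathbf s)\big(1-\rho(1-|\mathbf s|)_+\big)$ over all $\mu\ge0$ satisfying (3). The required bound is (4). ∎

**Theorem 3.** *For any convex domains as in Sec. 2.2 and any $\varepsilon>0$, there is a local price protocol that is $(1+\varepsilon)\rho^\star$-competitive for every number of sites.*

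*Proof.* We may assume $\rho^\star<\infty$. Fix $\rho>\rho^\star$ and take the functions of Proposition 6.

*A game for one site.* For domain $i$, a position is a vector of counters $h\in\{0,\dots,J\}^{\mathcal T_i}$, initially zero. A move raises one counter $h_\tau$ by one and shows template $\tau$ at the new share $h_\tau\delta$. Let $H(h)$ be the maximum of

$$\sum_\tau\sum_{j=1}^{h_\tau}g_i(j\delta)z_{\tau,j}-f_i(y)$$

over all feasible ways of serving amounts $z_{\tau,j}$ of the templates $\tau$, where $y$ is the resulting load. The function $H$ is non-decreasing.

The game tree is finite. The site's deterministic strategies form a compact convex set, and its profit at each node is continuous and concave in the strategy. A distribution over nodes defines a trial: show the path to a random node, and use a plan that attains $H$ there. By (9), some strategy has expected profit at least $\mathbb E[H]/\rho$ on this trial. By the minimax theorem, a single strategy has profit at least $H/\rho$ at every node.

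*Safe states.* A state $(y,\Pi)$ consists of a feasible load and a revenue. We define $W(h)$ by backward induction. A state belongs to $W(h)$ if both of the following hold:

- $\rho(\Pi-f_i(y))\ge H(h)$.
- For each $\tau$ with $h_\tau<J$, some sale of $\tau$ at price $(h_\tau+1)\delta$, possibly of amount zero, leads into $W(h+\mathbf 1_\tau)$.

The strategy above shows that $(0,0)\in W(0)$. Each $W(h)$ is convex, by induction.

Moreover, $W(h+\mathbf 1_\tau)\subseteq W(h)$. Indeed, take a state in the left set. The first condition holds because $H$ is non-decreasing. For template $\tau$, the zero sale works. For $\tau'\ne\tau$, some sale leads into $W(h+\mathbf 1_\tau+\mathbf 1_{\tau'})$, which lies in $W(h+\mathbf 1_{\tau'})$ by backward induction.

*The protocol.* Each site keeps counters $h$ and a state in $W(h)$. It prices template $\tau$ at $(h_\tau+1)\delta$. If $h_\tau=J$, this price exceeds $1$ and nobody buys. Otherwise the site offers a quantity, with an embedding, whose sale would lead into $W(h+\mathbf 1_\tau)$.

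If the quantity is zero or is sold completely, the site raises $h_\tau$. If it is sold in part, the new state lies on a segment between two points of $W(h)$, so it stays in $W(h)$. In both cases the site then recomputes its offers. Each purchase either exhausts the tenant or raises a counter, so the process terminates. Prices never fall.

*Accounting.* Let $Q_n$ be the least total price of an option of tenant $n$ when it leaves. Let $U_n\ge0$ be the amount it bought minus its payments. If $Q_n\le1$, the tenant was fully served at prices at most $Q_n$. Thus $U_n\ge v_n(1-Q_n)_+$ in all cases.

For an option $o$ of this tenant, let $\mathbf s$ list the values $h_\tau\delta$ of its templates at that time, with zero for unused domains. Then $|\mathbf s|\ge Q_n-k\delta$, and (8) gives

$$1-\rho k\delta\le\rho(1-Q_n)_++\sum_ig_i(s_i).$$

Multiply by the optimal amount $x_{n,o}$, sum over $n$ and $o$, and subtract the cost of the optimal solution. The terms belonging to site $c$ add up to at most the value $H_c$ of its final position. If $V$ is the total amount of the optimal solution, then

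$$\mathrm{OPT}-\rho k\delta V\le\rho\sum_nU_n+\sum_cH_c\le\rho\Big(\sum_nU_n+\sum_c\big(\Pi_c-f_c(y_c)\big)\Big)=\rho\,\mathrm{ALG}.$$

By (1), $V\le\mathrm{OPT}/(y_0(1-\kappa))$. Take $\rho$ close to $\rho^\star$ and $J$ large. ∎

## 5 Special Cases and Numerical Values

For $k\le2$, the means in (6) are at most $1/2$, so the minimum defining $R$ is attained at $a=1$:

$$R(\alpha)=\frac1{1-e^{-1/\alpha}},\qquad R(\alpha_1,\alpha_2)=1+\frac1{e^{1/\alpha_1}-1}+\frac1{e^{1/\alpha_2}-1}.$$

For $k\ge3$ and equal ratios, $R=\alpha R_k$, where

$$R_k=\min_{x>0}\Big(x+\frac{kx}{e^x-1}\Big)=\ln k+\ln\ln k+1+o(1).$$

Substituting $y=e^x-1$ shows that $R_k$ is the constant of Vovk and Wang [6] for merging $k$ dependent p-values by their harmonic mean.

| $k$ | 1 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $R$, all $\alpha_i=1$ | 1.58 | 2.16 | 2.75 | 3.56 | 4.56 | 7.46 |
| $R$, all $\alpha_i=2$ | 2.54 | 4.08 | 5.49 | 7.13 | 9.12 | 14.92 |
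| $1+\sum_i\alpha_i$, all $\alpha_i=2$ | 3 | 5 | 7 | 11 | 21 | 201 |

The last row is Theorem 1 with $B=a=1$, where an option can be selected exactly when all its controllers agree. We note three consequences.

- **Matching constants hold for other constraints.** The values $R(1)=e/(e-1)$ and $R(1,1)=(e+1)/(e-1)$ are the optimal ratios for large-capacity bipartite matching [7] and fractional 3-uniform hypergraph matching [8]. As $B\to\infty$, these guarantees hold for any constraints that have $1$-competitive controllers.
- **Matroid intersection.** Greedy is $1$-competitive for a matroid with unit values. So the intersection of $k$ constraints, each the $B$-fold union of an arbitrary matroid, admits ratio $(1+\varepsilon)R(1,\dots,1)$ with $B=O(\varepsilon^{-1}\log 2k)$.
- **Scalability in the number of resources.** Zhao et al. [1] leave open the design of prices that scale well with the number of resource types. The domain of Proposition 4 meets their density assumption with $\overline p/\underline p=\alpha$. With $B=J=1$ and one tenant per request shown, it forces ratio at least $L(M-1)/M^2$, which tends to $\alpha$. A worst-case guarantee independent of the number of resources must therefore be at least $\overline p/\underline p$.

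## 6 Related Works

The closest black-box result that we know is due to Awerbuch, Azar, Fiat, Leonardi and Rosén [9]. They apply first-fit to copies of an $\alpha$-competitive algorithm and obtain ratio $\alpha+1$ for several identical wavelengths. This is one site of one domain, and our ordering of the units comes from their work. Combination theorems for intersections are known for contention resolution schemes [10], [11] and for secretary algorithms [12]. They concern stochastic arrivals, random order or rounding with recourse. To our knowledge, no earlier work determines how competitive ratios compose under intersection with adversarial arrivals.

Exponential prices and their dual analysis go back to [3], [4], and discounting the values of competing options goes back to [13]. CoBS applies these ideas to levels in place of loads. For explicit hypergraph constraints, the optimal fractional ratio is logarithmic in the edge size, while the integral ratio is linear [4], [14]. The latter bound shows that Theorem 1 cannot give a logarithmic ratio with $B=1$. Borst, Kashaev and Koh [8] found the exact fractional ratio in the 3-uniform case, building on the edge-arrival bound of Gamlath et al. [15]. Hathcock et al. [16] obtained $e/(e-1)$ for one polymatroid constraint. Our trials use the familiar devices of random stopping and hidden optimal choices. Deriving online lower bounds by duality was systematized by Azar, Cohen and Roytman [17].

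With production costs, optimal prices are known for a single resource and for various separable costs [2], [18], [19]. Those analyses solve differential equations in a scalar load. Theorem 3 covers sites with many resources, alternative embeddings and non-separable costs, but gives no closed form. Within network slicing, Sulaiman et al. [20] prove a logarithmic ratio for an InP with explicit resource constraints. Multi-domain designs with advertised prices or delegated controllers appear in [21], [22].

## 7 Concluding Remarks

At large capacity, the worst-case end-to-end competitive ratio is the explicit function $R$ of the domains' own ratios, and CoBS approaches it using only their admission decisions. For divisible convex domains with a positive margin and arbitrarily many sites, local prices approach the optimal ratio of each individual federation.

Three questions remain open: the exact composition law for a fixed $B$, the advantage of central control when the number of sites is small, and the efficient computation of the prices in Theorem 3.
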